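# Topological Limits of Decentralized List Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-list estimator forms $k$ candidates from one observation and is charged the squared error of the best one. Zlatanov, Gohari, Shahrivari and Rudakov compared it with $k$ agents that each turn their own observation into one candidate, and separated it from agents that use the MMSE rule. We prove a separation from agents with arbitrary, jointly designed, randomized rules. The target is standard Gaussian in $\mathbb R^d$. Each observation is corrupted by Gaussian noise of variance $\sigma^2$ and by a uniformly random element of a group of $L$ orthogonal matrices, such as an unknown sign, phase or labeling.

For a fixed group and $\sigma\to0$, a list of size $L$ has distortion $\Theta(\sigma^2)$. The best $L$ agents match this order if the group is generated by reflections. For every other finite group their distortion is $\Theta(\sigma)$, and one more agent restores $\Theta(\sigma^2)$. The obstruction is of Borsuk–Ulam type.

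For an unknown sign, we determine within a factor $(4/3)^k$ the least probability that all $k\ge2$ agents choose the wrong sign, at every noise level and in every dimension $d\ge k-1$. In this model, as $d\to\infty$, matching two candidates from one observation takes $\Theta(\ln d)$ agents at fixed $\sigma\le1$. It takes exactly $4+\lfloor1/\alpha\rfloor$ agents when $\sigma^2=d^{-\alpha}$, with $\alpha>0$ and $1/\alpha$ not an integer.

## I. Introduction

Many sensors determine their target only up to a finite ambiguity. A receiver may not know which of $L$ carrier phases it has locked to, and a camera may locate several objects without identifying them. A list is a natural output here, since it can hold one candidate for each alternative.

Zlatanov, Gohari, Shahrivari and Rudakov [1] asked how a list of $k$ candidates from one observation compares with $k$ non-communicating agents holding conditionally independent observations. Under regularity conditions, they showed that the list has distortion $\Theta(k^{-2/d})$ and that no local rules decay faster. They also gave models in which MMSE agents are strictly worse, and noted that this separation need not survive a change of rule. They left open the optimal decentralized distortion and sharper comparisons at finite $k$.

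We ask how far the separation extends when the agents may use any rules. It might seem that $L$ agents can handle an $L$-fold ambiguity by taking one alternative each. Consider, however, a point of the plane known up to rotation by multiples of $2\pi/L$. The natural design gives each agent one of $L$ sectors. If the target is within $\sigma$ of a sector boundary, the two neighboring agents may each place it in the other's sector, and then nobody reports it. This has probability of order $\sigma$ and dominates the squared error. With $L+1$ agents the sectors can overlap, and the problem disappears. We show that no design with $L$ agents avoids this loss, and we identify all finite orthogonal groups for which it occurs.

### A. Choice of asymptotic regime

The comparison in [1] lets $k\to\infty$. In that limit, optimized agents keep up with the exponent $2/d$ whenever the target has a moment of order greater than two. They can discard their observations and output the points of an optimal quantizer for the prior [2, Thm. 6.2]. We therefore let the noise vanish at fixed $k$, or let the dimension grow.

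### B. Contributions

All results concern the Gaussian model with a finite group ambiguity defined in Section II.

**(1) Classification at high SNR.** For every group of order $L$ and every $k\ge L$, we find the order of the optimal decentralized squared error as $\sigma\to0$. For every $k\ge2$ this gives a smooth planar model in which the best $k$ agents achieve only the square root of the centralized distortion, up to constants.

**(2) The value of each extra agent.** For groups not generated by reflections and an explicit range of $k$, the optimal $p$-th moment of the error has order $\sigma^{\min\{p,\,k-L+1\}}$.

**(3) A dimension-free converse.** For an unknown sign, we give a non-asymptotic lower bound on the probability that all agents choose wrongly. When $d\ge k-1$, rules built from a regular simplex attain it within a factor $(4/3)^k$.

**(4) The number of agents needed to match two candidates.** For an unknown sign and large $d$, we find the order of this number at fixed $\sigma\le 1$. We find its exact value when $\sigma^2=d^{-\alpha}$ and $1/\alpha$ is not an integer.

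### C. Related works

The converse in [1, Prop. 1] covers arbitrary local rules, but its proof is a union bound that applies equally to a centralized list. Merhav [3] has since developed Ziv–Zakai, Van Trees and minimax bounds for centralized lists, including examples with ambiguity. In our model, any bound that also holds for a centralized list is $O(\sigma^2)$ once $k\ge L$, so it cannot detect the separation proved here. Salamatian et al. [4] study a related comparison for guesswork, in which the centralized side pools the observations.

The topology we use is known. Martinez-Figueroa [5] used the complex $\mathrm{Hom}(K_L,K_k)$ of Babson and Kozlov [6] to bound the number of sets needed to cover a space when no set contains two points of one orbit. Our converse turns that obstruction into a probability estimate for arbitrary measurable rules. Our construction rests on the connectivity of the same complex, due to Bárány, Shlosman and Szűcs [7]. Borsuk–Ulam arguments have also been applied to output probabilities in replicable learning [8].

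Obstructions to choosing an orbit representative continuously appear in [9], [10], and [10] uses ensembles to avoid them. The special role of reflection groups, and the use of inner products maximized over an orbit, are familiar from max filtering [11].

For an unknown sign and two agents, the least probability that both err follows from Borell's inequality [12]. Isaksson and Mossel [13] study how to maximize agreement among many players, whereas our agents want to minimize it. Our bound combines a gradient estimate of Bakry and Ledoux [14] with a form of Gromov's waist inequality for odd maps, given by Akopyan, Hubard and Karasev [15].

### D. Notation

We write $\|\cdot\|$ for the Euclidean norm, $V_d$ for the volume of the unit ball, $u_+=\max\{u,0\}$, and $[1:k]=\{1,\dots,k\}$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\operatorname{sgn}0=0$. In statements about $\sigma\to0$ for a fixed group, implied constants may depend on the group, $d$, $k$ and $p$, but not on the local rules.

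### E. Paper structure

Section II defines the model, Section III states the results, Section IV gives examples, and Section V concludes. The longer proofs are in Appendices A–C.

## II. Problem Formulation and Distortion Definitions

Let $\Gamma$ be a group of $L\ge2$ orthogonal $d\times d$ matrices. Let $X,N_1,\dots,N_k\sim\mathcal N(0,I)$, let $G_1,\dots,G_k$ be uniform on $\Gamma$, and let all these variables be independent. The observations are

$$
Y_i=G_iZ_i,\qquad Z_i=X+\sigma N_i,\qquad i\in[1:k]. \tag{1}
$$

They are conditionally i.i.d. given $X$. Put $\rho=1/(1+\sigma^2)$ and $s^2=\rho\sigma^2$. The residual $R_i=X-\rho Z_i$ is $\mathcal N(0,s^2I)$ and independent of $(Z_i,G_i)$, and $G_i$ is independent of $Y_i$. The posterior given $Y_i=y$ is therefore

$$
\frac1L\sum_{\gamma\in\Gamma}\mathcal N(\rho\gamma y,\,s^2I). \tag{2}
$$

### A. Centralized $k$-list estimation

For $p>0$, the optimal distortion of a list formed from one observation is

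$$
D_1^{(p)}(k)=\inf_{g_1,\dots,g_k}\mathbb E\Big[\min_{i}\|X-g_i(Y_1)\|^p\Big].
$$

### B. Optimal decentralized estimation

The optimal distortion of $k$ agents is

$$
D_\star^{(p)}(k)=\inf\,\mathbb E\Big[\min_{i}\|X-g_i(Y_i,U_i)\|^p\Big].
$$

The infimum is over all measurable rules and all seed vectors $(U_1,\dots,U_k)$ independent of the variables in (1). The design may depend on $\sigma$. By conditioning on the seeds, it suffices to prove lower bounds for deterministic rules. Both distortions are nonincreasing in $k$, and we drop the superscript when $p=2$.

### C. Modeling remarks and scope

*Remark 1 (Regularity).* The posterior density is smooth and bounded by $(2\pi s^2)^{-d/2}$, its Zador functional is bounded in $y$, and $X$ has all moments. Thus the hypotheses of Theorem 1 and Proposition 1 of [1] hold.

*Remark 2 (Baseline).* As in [1, Prop. 1], each candidate lies within distance $r$ of $X$ with probability at most $V_dr^d(2\pi s^2)^{-d/2}$. A union bound, with $r$ a small multiple of $s$, gives

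$$
D_1^{(p)}(k)=\Omega(\sigma^p),\qquad D_\star^{(p)}(k)=\Omega(\sigma^p). \tag{3}
$$

The list $\{\gamma Y_1:\gamma\in\Gamma\}$ contains $Z_1$. Hence

$$
D_1^{(p)}(k)=\Theta(\sigma^p)\qquad\text{for every }k\ge L. \tag{4}
$$

## III. Main Results in General Dimension

### A. Finite group ambiguities at high SNR

A *reflection* is an orthogonal matrix whose fixed points form a hyperplane. Remove from $\mathbb R^d$ the hyperplanes of all reflections in $\Gamma$. The components that remain are convex open sets, called *chambers*. Fix a chamber $\mathcal C$ and let

$$
H=\{\gamma\in\Gamma:\gamma\mathcal C=\mathcal C\}.
$$

If $\Gamma$ has no reflections, then $\mathcal C=\mathbb R^d$ and $H=\Gamma$. In general, $H$ contains no reflection, and it is trivial exactly when $\Gamma$ is generated by reflections (see Appendix A). When $H$ is nontrivial, define

$$
\kappa=\min_{h\in H\setminus\{I\}}\operatorname{rank}(h-I),\qquad\text{so that}\quad 2\le\kappa\le d.
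$$

**Theorem 1.** *Fix $\Gamma$, $p>0$ and $k\ge L$, and let $\sigma\to0$.*

1. *If $\Gamma$ is generated by reflections, then $D_\star^{(p)}(k)=\Theta(\sigma^p)$.*
2. *If it is not, and $k\le L+\kappa-2$, then*
$$
D_\star^{(p)}(k)=\Theta\big(\sigma^{\min\{p,\;k-L+1\}}\big).
$$
3. *If it is not, and $k\ge L+\kappa-1$, then $D_\star^{(p)}(k)=\Theta(\sigma^p)$, provided that $p\le\kappa$ or $\kappa=d$.*

*Proof.* See Appendix A. ∎

Since $\kappa\ge2$, these cases cover every group and every $k\ge L$ under squared error.

**Corollary 1 (Squared error).** *For fixed $\Gamma$ and $\sigma\to0$, we have $D_1(L)=\Theta(\sigma^2)$, whereas*

$$
D_\star(L)=\begin{cases}\Theta(\sigma^2)&\text{if }\Gamma\text{ is generated by reflections},\\ \Theta(\sigma)&\text{otherwise.}\end{cases}
$$

*For every $\Gamma$ and every fixed $k\ge L+1$, $D_\star(k)=\Theta(\sigma^2)$.*

*Remark 3 (Intuition).* As the target moves, responsibility for an alternative must sometimes pass from one agent to another. The handover is safe only if both agents report that alternative for a while, which occupies a spare agent. In part 2, the $k-L$ spare agents can prevent unsafe handovers except on a set of codimension $k-L+1$. The target falls within $\sigma$ of that set with probability of order $\sigma^{k-L+1}$.

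### B. Non-asymptotic bounds for an unknown sign

For the rest of this section, $\Gamma=\{\pm I\}$. We say that agent $i$ *errs* if its output $\widehat X_i$ satisfies $\langle\widehat X_i,Z_i\rangle\le0$. This means that the output is at least as close to the false alternative $-Z_i$ as to $Z_i$. For $k\ge2$, put

$$
\lambda=1+\frac{k}{(k-1)\sigma^2},\qquad Q_-=2^{-k}\lambda^{-(k-1)/2},\qquad Q_+=\Big(\frac{\mathrm e}{2\pi}\Big)^{k/2}\lambda^{-(k-1)/2}.
$$

If $d\ge k-1$, there are unit vectors $u_1,\dots,u_k$ with pairwise inner products $-1/(k-1)$. The *simplex rules* are

$$
g_i(y)=\rho\,\operatorname{sgn}(\langle u_i,y\rangle)\,y. \tag{5}
$$

**Theorem 2.** *Let $\Gamma=\{\pm I\}$, $d\ge1$, $k\ge2$ and $\sigma>0$. Under every decentralized design,*

$$
\mathbb P(\text{all }k\text{ agents err})\ge Q_-.
$$

*If $d\ge k-1$, the simplex rules make this probability at most $Q_+<(4/3)^kQ_-$.*

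*Proof.* See Appendix B. ∎

### C. Comparison with a list of two candidates

In high dimension, two effects compete. Independent noises help the agents, because the best of several squared errors lies below their common mean. On the other hand, the event that all agents err costs order $d$.

**Proposition 1.** *There are absolute constants $c>0$ and $d_0$ such that, for $\Gamma=\{\pm I\}$, $d\ge d_0$, $0<\sigma\le1$ and $3\le k\le d^{1/5}$,*

$$
\frac{d}{16}\big(Q_--k\mathrm e^{-d/4}\big)-4\sigma^2\sqrt{kd}\;\le\;D_\star(k)-D_1(2)\;\le\;8d\,Q_+-c\,\sigma^2\sqrt d. \tag{6}
$$

*Proof.* See Appendix C. ∎

In particular, for fixed $k$ and $\sigma\le1$, we have $\liminf_{d\to\infty}D_\star(k)/D_1(2)>1$, because $D_1(2)\le d$. Thus two candidates from one observation eventually beat any fixed number of agents. To measure how many agents are needed, define

$$
k^\star=\min\{k:D_\star(k)\le D_1(2)\}.
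$$

**Theorem 3.** *Let $\Gamma=\{\pm I\}$.*

1. *If $\sigma^2=d^{-\alpha}$, where $\alpha>0$ is fixed and $1/\alpha$ is not an integer, then for all sufficiently large $d$,*
$$
k^\star=4+\lfloor1/\alpha\rfloor.
$$
2. *If $\sigma\in(0,1]$ is fixed and $d\to\infty$, then*
$$
\frac{1-o(1)}{\ln\big(4(1+\sigma^{-2})\big)}\le\frac{k^\star}{\ln d}\le\frac{1+o(1)}{\ln\big(\frac{2\pi}{\mathrm e}(1+\sigma^{-2})\big)}.
$$

*Proof.* We have $s^{-2}=1+\sigma^{-2}$ and $s^{-2}\le\lambda\le\frac{k}{k-1}s^{-2}$. Hence

$$
\mathrm e^{-1/2}s^{k-1}\le\lambda^{-(k-1)/2}\le s^{k-1}.
$$

For part 1, fix $k\ge3$. Then

$$
\frac{d\,Q_\pm}{\sigma^2\sqrt d}=\Theta\big(d^{(1-\alpha(k-3))/2}\big).
$$

For large $d$, the lower bound in (6) is therefore positive at $k=3+\lfloor1/\alpha\rfloor$, and the upper bound is negative at $k=4+\lfloor1/\alpha\rfloor$.

For part 2, take $k=\lfloor\tau\ln d\rfloor$ with $\tau>0$ fixed. Then

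$$
Q_-=d^{-\frac\tau2\ln(4/s^2)+o(1)},\qquad Q_+=d^{-\frac\tau2\ln(2\pi/(\mathrm es^2))+o(1)}.
$$

The lower bound in (6) is eventually positive if $\tau\ln(4/s^2)<1$. The upper bound is eventually negative if $\tau\ln(2\pi/(\mathrm es^2))>1$. Both parts now follow because $D_\star$ is nonincreasing. ∎

## IV. Specializations and Examples

### A. Phase ambiguity

Let $\Gamma$ multiply $\mathbb C^n=\mathbb R^{2n}$ by the $L$-th roots of unity. No element other than $I$ fixes a nonzero vector, so $H=\Gamma$ and $\kappa=d=2n$. Theorem 1 gives, for all $p>0$,

$$
D_\star^{(p)}(k)=\begin{cases}\Theta(\sigma^{\min\{p,\,k-L+1\}}),&L\le k\le L+d-2,\\ \Theta(\sigma^p),&k\ge L+d-1.\end{cases}
$$

Thus exactly $L+d-1$ agents are needed to match the order of every moment of the centralized list. Taking $n=1$ and $L=k$ gives, for every $k\ge2$, a planar model in which

$$
D_\star(k)=\Theta\big(\sqrt{D_1(k)}\big)\qquad(\sigma\to0).
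$$

### B. Unlabeled targets

Let $\Gamma$ permute $n\ge2$ targets in $\mathbb R^q$, so that $d=nq$ and $L=n!$. For $q=1$, transpositions are reflections. Each agent can sort the observed positions and apply its own fixed labeling, which gives $D_\star(n!)=\Theta(\sigma^2)$. For $q\ge2$ there are no reflections, $\kappa=q$, and $D_\star(n!)=\Theta(\sigma)$. Two unlabeled targets therefore need two agents on a line, but three in the plane, to reach order $\sigma^2$.

### C. Two groups of order four

In the plane, compare the four coordinate sign changes with the four rotations by right angles. In both models the posterior is an equal mixture of four Gaussians with covariance $s^2I$. Yet $D_\star(4)$ is $\Theta(\sigma^2)$ in the first and $\Theta(\sigma)$ in the second. The loss depends on how the posterior components move as the observation varies.

## V. Conclusion

In smooth Gaussian models with a finite ambiguity, one observation and $k$ candidates can beat every design for $k$ agents by an unbounded factor. Under squared error at high SNR, for a fixed group and $k\ge L$, this happens exactly when $k=L$ and the group is not generated by reflections. For an unknown sign in high dimension and fixed $\sigma\le1$, two candidates are worth order $\ln d$ agents.

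We have not determined the leading constants in Theorem 1. The theorem also does not cover $p>\kappa$ when $\kappa<d$ and $k\ge L+\kappa-1$. The gap between $Q_-$ and $Q_+$ remains open, as does the case of continuous groups.

## Appendix A. Proof of Theorem 1

### A. Preliminaries

**Reflections.** Let $W$ be the subgroup generated by the reflections in $\Gamma$. We use two standard facts [16, Ch. 1]: $W$ acts simply transitively on the chambers, and the $W$-orbit of each $z$ meets the closure of $\mathcal C$ in exactly one point, denoted $\Pi(z)$.

Since $\Gamma$ permutes the chambers, the first fact gives $\Gamma=WH$ and $W\cap H=\{I\}$. So $H$ contains no reflection, and $H$ is trivial exactly when $\Gamma=W$.

The map $\Pi$ is an isometry on each closed chamber. Splitting a segment among the closed chambers shows that $\Pi$ is $1$-Lipschitz. Finally, every $\gamma z$ has the form $wh\,\Pi(z)$ with $w\in W$ and $h\in H$. Hence

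$$
\Pi(\gamma z)\in H\,\Pi(z)\qquad\text{for all }\gamma\in\Gamma. \tag{7}
$$

**Two complexes.** Assume that $H$ is nontrivial. Let $\mathcal E_n$ be the set of nonnegative arrays $t=(t_{a,h})_{a\in[1:n],\,h\in H}$ with total sum $1$ and at most one nonzero entry for each $a$. This is the $n$-fold join of $H$. It has dimension $n-1$ and is $(n-2)$-connected [17, Sec. 6.2]. The group $H$ acts freely by $(ht)_{a,h'}=t_{a,h^{-1}h'}$.

Let $\mathcal A$ be the set of nonnegative arrays $b=(b_{\gamma,i})_{\gamma\in\Gamma,\,i\in[1:k]}$ in which each row sums to $1$ and each column has at most one nonzero entry. We read $b_{\gamma,i}>0$ as assigning agent $i$ to alternative $\gamma$. This is the $L$-fold deleted product of a simplex with $k$ vertices, also written $\mathrm{Hom}(K_L,K_k)$. It has dimension $k-L$ and is $(k-L-1)$-connected [6], [7]. The group $H$ acts freely by $(hb)_{\gamma,i}=b_{\gamma h,i}$. After barycentric subdivision, the action is simplicial.

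An *$H$-map* is a continuous map that commutes with the actions.

**Lemma 1.** *Let $j=k-L+1\ge1$. There is an $H$-map $\mathcal E_j\to\mathcal A$, and there is no $H$-map $\mathcal E_{j+1}\to\mathcal A$.*

*Proof.* Apply the following two facts [17, Sec. 6.2] with $n=k-L$. A finite free $H$-complex of dimension at most $n$ has an $H$-map to every $(n-1)$-connected $H$-space. By Dold's theorem, an $n$-connected $H$-space has no $H$-map to a finite free $H$-complex of dimension at most $n$. ∎

**Lemma 2.** *If the $d\times d$ matrices $M_1,\dots,M_n$ each have rank at least $n$, then $M_1v_1,\dots,M_nv_n$ are linearly independent for almost every $(v_1,\dots,v_n)$.*

*Proof.* Given $v_1,\dots,v_{a-1}$, the vectors $v_a$ for which $M_av_a$ lies in the span of the earlier images form a proper subspace. ∎

### B. Converse

Suppose that $H$ is nontrivial and $j=k-L+1\le\kappa-1$. We find $r,c_1>0$ such that, for all $\sigma\le r$ and all rules,

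$$
\mathbb P\Big(\min_i\|X-g_i(Y_i)\|>r\Big)\ge c_1\sigma^{j}. \tag{8}
$$

**Step 1: A family of targets with separated orbits.** For $v=(v_1,\dots,v_{j+1})\in(\mathbb R^d)^{j+1}$, define the $H$-map

$$
x_v:\mathcal E_{j+1}\to\mathbb R^d,\qquad x_v(t)=\sum_{a,h}t_{a,h}\,hv_a.
$$

Apply Lemma 2 to $M_a=(h-I)h_a$, for each choice of $h\in H\setminus\{I\}$ and $h_1,\dots,h_{j+1}\in H$. These matrices have rank at least $\kappa\ge j+1$. We obtain $v^0\in\mathcal C^{j+1}$ such that no element of $H\setminus\{I\}$ fixes any point $x_{v^0}(t)$.

These points lie in $\mathcal C$, because $\mathcal C$ is convex and $H$-invariant. An element of $\Gamma$ that fixes a point of $\mathcal C$ belongs to $H$. Hence every $x_{v^0}(t)$ has $L$ distinct images under $\Gamma$. By compactness, there is $r\in(0,1]$ such that

$$
\|\gamma x_v(t)-\gamma'x_v(t)\|\ge4r \tag{9}
$$

for all $t$, all $\gamma\ne\gamma'$, and all $v$ with $\max_a\|v_a-v_a^0\|\le r$. Call such $v$ *admissible*, and put $K=r+\max_a\|v_a^0\|$. These choices depend on neither $\sigma$ nor the rules.

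**Step 2: Smoothed hit probabilities.** Let $P_x$ be the law of $Y_i$ given $X=x$. Then $P_{\gamma x}=P_x$ for all $\gamma\in\Gamma$, and the total variation distance between $P_x$ and $P_{x'}$ is at most $\|x-x'\|/\sigma$. Put

$$
\beta(u)=\min\{1,(2-u/r)_+\},\qquad \theta_i(x)=\int\beta(\|g_i(y)-x\|)\,P_x(\mathrm dy).
$$

Each $\theta_i$ is Lipschitz with constant $1/\sigma+1/r\le2/\sigma$.

If $x=x_v(t)$ with $v$ admissible, the open balls of radius $2r$ around the points $\gamma x$ are disjoint by (9). Since $P_{\gamma x}=P_x$,

$$
\sum_{\gamma\in\Gamma}\theta_i(\gamma x)\le1. \tag{10}
$$

**Step 3: Every admissible family contains a poorly covered target.** We claim that for each admissible $v$ there are $t$ and $\gamma$ with $\max_i\theta_i(\gamma x_v(t))\le1/2$. Otherwise

$$
b_{\gamma,i}(t)=\frac{\big(\theta_i(\gamma x_v(t))-\frac12\big)_+}{\sum_{l=1}^k\big(\theta_l(\gamma x_v(t))-\frac12\big)_+}
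$$

is well defined and continuous. Its rows sum to $1$, and by (10) each column has at most one nonzero entry. Also $b_{\gamma,i}(ht)=b_{\gamma h,i}(t)$. So $b$ is an $H$-map $\mathcal E_{j+1}\to\mathcal A$, contradicting Lemma 1.

**Step 4: From existence to volume.** Let

$$
B=\Big\{x:\|x\|\le K,\ \max_i\theta_i(x)\le\tfrac34\Big\}.
$$

Since $\mathcal E_{j+1}$ is a finite union of $j$-dimensional simplices, it has an $\ell_1$-net $\mathcal T$ of mesh $\sigma/(8K)$ with $|\mathcal T|=O(\sigma^{-j})$. Moving $t$ to a nearest net point moves $x_v(t)$ by at most $\sigma/8$, and so changes each $\theta_i(\gamma x_v(t))$ by at most $1/4$. By Step 3, for every admissible $v$ there is a pair $(t,\gamma)\in\mathcal T\times\Gamma$ with $\gamma x_v(t)\in B$.

Now draw the $v_a$ independently and uniformly from their balls of radius $r$. Every $t$ has an entry of size at least $1/(j+1)$. Conditioning on the vectors of the other rows shows that $\gamma x_v(t)$ has density at most $(j+1)^d/(V_dr^d)$. A union bound gives

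$$
1\le L\,|\mathcal T|\,\frac{(j+1)^d}{V_dr^d}\operatorname{Vol}(B).
$$

Thus $\operatorname{Vol}(B)=\Omega(\sigma^j)$. The prior density is bounded below on the ball of radius $K$, so $\mathbb P(X\in B)=\Omega(\sigma^j)$.

Given $X=x\in B$, agent $i$ has error greater than $r$ with probability at least $1-\theta_i(x)\ge1/4$. By conditional independence, all agents do so with probability at least $4^{-k}$. This proves (8).

### C. Achievability

Put $T=\max_i\|N_i\|$, $x=\Pi(X)$ and $z_i=\Pi(Z_i)$. Then $\|x-z_i\|\le\sigma T$, and $X=\gamma_0x$ for some $\gamma_0\in\Gamma$.

If $H$ is trivial, index $L$ agents by $\Gamma$ and let agent $\gamma$ apply the rule $y\mapsto\gamma\,\Pi(y)$. By (7), agent $\gamma_0$ has error at most $\sigma T$. Together with (3), this proves part 1.

Suppose now that $H$ is nontrivial and $j=k-L+1\le\kappa$.

**Step 1: A continuous assignment.** By Lemma 2, choose unit vectors $v_1,\dots,v_j$ such that

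$$
(h_1-h_1')v_1,\ \dots,\ (h_j-h_j')v_j\quad\text{are linearly independent} \tag{11}
$$

whenever $h_a,h_a'\in H$ and $h_a\ne h_a'$ for every $a$. Define the margins

$$
m_{a,h}(z)=\Big(\min_{h'\in H\setminus\{h\}}\langle z,(h-h')v_a\rangle\Big)_+,\qquad m(z)=\sum_{a,h}m_{a,h}(z).
$$

For each $a$, at most one margin is positive. The function $m$ is $H$-invariant, and $t(z)=(m_{a,h}(z)/m(z))_{a,h}$ is an $H$-map from $\{m>0\}$ to $\mathcal E_j$. Let $F:\mathcal E_j\to\mathcal A$ be given by Lemma 1, and set $b(z)=F(t(z))$.

Each margin is $2$-Lipschitz. Hence $m$ is Lipschitz and, whenever $m(z),m(z')>0$,

$$
\|t(z)-t(z')\|_1\le\frac{4j|H|\,\|z-z'\|}{m(z)}.
$$

Since $F$ is uniformly continuous, there is a constant $A$ such that

$$
m(z)>A\|z-z'\|\ \Longrightarrow\ m(z')>0\ \text{ and }\ \max_{\gamma,i}|b_{\gamma,i}(z)-b_{\gamma,i}(z')|<\frac1k. \tag{12}
$$

**Step 2: The rules.** If $m(z)>0$ and $b_{\gamma,i}(z)>0$ for some $\gamma$, which is then unique, set $\psi_i(z)=\gamma z$. Otherwise set $\psi_i(z)=0$. Agent $i$ uses $g_i=\psi_i\circ\Pi$.

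The identity $b_{\gamma,i}(hz)=b_{\gamma h,i}(z)$ gives $\psi_i(hz)=\psi_i(z)$ for $h\in H$. By (7), the output of agent $i$ is therefore $\psi_i(z_i)$.

**Step 3: The error.** Suppose that $m(x)>A\sigma T$. Some $i$ has $b_{\gamma_0,i}(x)\ge1/k$. By (12), this agent outputs $\gamma_0z_i$, which is within $\sigma T$ of $X$.

Suppose instead that $m(x)\le A\sigma T$. For each $a$, let $h_a\ne h_a'$ give the two largest values of $\langle x,hv_a\rangle$. Then

$$
0\le\langle x,(h_a-h_a')v_a\rangle\le A\sigma T,\qquad a\in[1:j].
$$

By (11), there are a constant $A'$ and a fixed finite family of $j$-dimensional subspaces such that, for some $S$ in the family, the orthogonal projection $X_S$ satisfies $\|X_S\|\le A'\sigma T$. Every output has norm at most $\|X\|+\sigma T$. On this event the error is therefore at most

$$
2\|X\|+\sigma T\le2\|X_{S^\perp}\|+(2A'+1)\sigma T.
$$

For each fixed $S$, the variables $X_S$, $X_{S^\perp}$ and $T$ are independent, and

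$$
\mathbb P(\|X_S\|\le A'\sigma T)\le V_j(A'\sigma)^j\,\mathbb E[T^j].
$$

Summing over the family yields

$$
D_\star^{(p)}(k)=O(\sigma^p+\sigma^j). \tag{13}
$$

If $j=d$, then $X_{S^\perp}=0$ and the term $\sigma^j$ is absent.

Part 2 follows from (3), (8) and (13). For part 3, use only $L+\kappa-1$ of the agents, and combine (3) with (13) for $j=\kappa$. ∎

## Appendix B. Proof of Theorem 2

We use the following result [15, Lemma 2.4]. Suppose that the zero set of an odd continuous map $\mathbb R^{d+n}\to\mathbb R^n$ is a smooth $d$-dimensional manifold. Then its $d$-dimensional volume, weighted by any radially symmetric density, is at least that of a $d$-dimensional linear subspace.

**Lemma 3.** *Let $f:\mathbb R^d\to\mathbb R^n$ be smooth and odd. If its Jacobian $J_f$ has squared Frobenius norm at most $na$ everywhere, then*

$$
\mathbb E\big[\mathrm e^{-\|f(X)\|^2/2}\big]\ge(1+a)^{-n/2}.
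$$

*Proof.* The graph of $f$ is the zero set of the odd map $(x,u)\mapsto u-f(x)$. With a Gaussian weight, the cited result gives

$$
\int_{\mathbb R^d}\mathrm e^{-(\|x\|^2+\|f(x)\|^2)/2}\sqrt{\det(I_n+J_fJ_f^\top)}\,\mathrm dx\ge(2\pi)^{d/2}.
$$

The arithmetic–geometric mean inequality bounds the determinant by $(1+a)^n$. ∎

### A. Converse

Fix deterministic rules and define

$$
q_i(z)=\frac12-\frac14\Big(\operatorname{sgn}\langle g_i(z),z\rangle+\operatorname{sgn}\langle g_i(-z),z\rangle\Big)\in[0,1].
$$

Given $Z_i=z$, agent $i$ errs with probability at least $q_i(z)$. Moreover $q_i(-z)=1-q_i(z)$. Hence $\bar q_i(x)=\mathbb E[q_i(x+\sigma N_i)]$ is smooth with values in $(0,1)$, and $w_i=\Phi^{-1}\circ\bar q_i$ is smooth and odd. By conditional independence,

$$
\mathbb P(\text{all agents err})\ge\mathbb E\Big[\prod_{i=1}^k\Phi(w_i(X))\Big]. \tag{14}
$$

We next recall the estimate $\|\nabla w_i\|\le1/\sigma$ of [14]. Fix $x$ and a unit vector $\omega$. Write $\xi=\langle N_i,\omega\rangle$, $w=w_i(x)$ and $q=q_i(x+\sigma N_i)$. The variable $\mathbb 1\{\xi>-w\}-q$ has mean zero, and its product with $\xi+w$ is nonnegative. Thus

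$$
\sigma\varphi(w)\,\partial_\omega w_i(x)=\sigma\,\partial_\omega\bar q_i(x)=\mathbb E[q\xi]\le\mathbb E[\xi\,\mathbb 1\{\xi>-w\}]=\varphi(w),
$$

which proves the estimate.

Let $\bar w=\frac1k\sum_iw_i$ and $f=(w_i-\bar w)_{i\in[1:k]}$. The map $f$ is smooth and odd, and takes values in a subspace of dimension $k-1$. It is an orthogonal projection of $(w_i)_i$, so its Jacobian has squared Frobenius norm at most $k/\sigma^2$. Lemma 3 gives

$$
\mathbb E\big[\mathrm e^{-\|f(X)\|^2/2}\big]\ge\lambda^{-(k-1)/2}. \tag{15}
$$

We have $(\ln\Phi)''\ge-1$, because $1+(\ln\Phi)''(u)$ is the variance of a standard normal variable conditioned to be at most $u$. Expand each $\ln\Phi(w_i)$ about $\bar w$. The linear terms cancel, leaving

$$
\prod_i\Phi(w_i)\ge\Phi(\bar w)^k\,\mathrm e^{-\|f\|^2/2}.
$$

Replacing $X$ by $-X$ changes the sign of $\bar w$ and preserves $\|f\|$. By convexity,

$$
\tfrac12\big(\Phi(\bar w)^k+\Phi(-\bar w)^k\big)\ge2^{-k}.
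$$

The right side of (14) is therefore at least $2^{-k}\,\mathbb E[\mathrm e^{-\|f(X)\|^2/2}]$, which is at least $Q_-$ by (15).

### B. Achievability

Under (5), agent $i$ errs exactly when $\zeta_i=\langle u_i,Z_i\rangle/\sigma\le0$. The vector $\zeta$ is centered Gaussian. Its covariance has eigenvalue $1$ along $(1,\dots,1)$ and eigenvalue $\lambda$ on the orthogonal complement. Its density is thus at most

$$
(2\pi)^{-k/2}\lambda^{-(k-1)/2}\exp\Big(-\frac{(\sum_i\zeta_i)^2}{2k}\Big)\le(2\pi)^{-k/2}\lambda^{-(k-1)/2}\exp\Big(\frac k2+\sum_i\zeta_i\Big).
$$

Integrating over the negative orthant gives $Q_+$. Finally, $Q_+/Q_-=(2\mathrm e/\pi)^{k/2}<(4/3)^k$. ∎

## Appendix C. Proof of Proposition 1

Since $\sigma\le1$, we have $\rho\ge1/2$. Also $s^2\le\sigma^2$.

For a candidate $g(Y_i)$, put $\Delta=g(Y_i)-\rho Z_i$ and $\xi=\langle R_i,\Delta/\|\Delta\|\rangle$, with $\xi=0$ if $\Delta=0$. The residual $R_i$ is independent of $\Delta$, so $\mathbb E[\xi^2]\le s^2$. Moreover,

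$$
\|X-g(Y_i)\|^2=\|R_i\|^2-2\xi\|\Delta\|+\|\Delta\|^2. \tag{16}
$$

### A. The centralized list

The right side of (16) is at least $\|R_i\|^2-\xi^2$. Applying this to two candidates formed from $Y_1$ gives a lower bound on $D_1(2)$, and the list $\{\pm\rho Y_1\}$ gives an upper bound:

$$
(d-2)s^2\le D_1(2)\le ds^2. \tag{17}
$$

### B. Lower bound

Write $\Delta_i$ and $\xi_i$ for the quantities of agent $i$. Using $2\xi\|\Delta\|\le2\xi^2+\frac12\|\Delta\|^2$ in (16),

$$
\min_i\|X-g_i(Y_i)\|^2\ge\min_i\|R_i\|^2-2\sum_i\xi_i^2+\frac12\min_i\|\Delta_i\|^2.
$$

Each $\|R_i\|^2$ has mean $ds^2$ and variance $2ds^4$. Bounding the largest deviation by the Euclidean norm of all $k$ deviations, the first two terms together have expectation at least

$$
ds^2-s^2\sqrt{2kd}-2ks^2\ge ds^2-4\sigma^2\sqrt{kd}.
$$

If agent $i$ errs, then $\|\Delta_i\|^2\ge\rho^2\|Z_i\|^2$. The variable $\rho\|Z_i\|^2$ is chi-squared with $d$ degrees of freedom. By Chernoff's bound, it is below $d/4$ with probability at most $(\mathrm e^{3/4}/4)^{d/2}\le\mathrm e^{-d/4}$.

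By Theorem 2, with probability at least $Q_--k\mathrm e^{-d/4}$ we therefore have $\frac12\min_i\|\Delta_i\|^2\ge d/16$. Together with (17), this gives the lower bound in (6).

### C. Upper bound

Use the simplex rules. A single prime denotes projection onto the span of $u_1,\dots,u_k$. A double prime denotes projection onto its orthogonal complement, which has dimension $n=d-k+1$.

Let $J$ be the set of agents that do not err. It depends only on the direction of

$$
\Xi=(X',N_1',\dots,N_k'),
$$

a standard Gaussian vector of dimension $k^2-1$. So $J$ is independent of $\|\Xi\|$ and of all doubly primed variables. The set $J$ and its complement have the same law. Since $k\ge3$, it follows that $\mathbb P(|J|\ge2)\ge1/2$.

**Case 1: $J$ is nonempty.** An agent $i\in J$ outputs $\rho Z_i$, so the best squared error is at most

$$
\sum_{i=1}^k\|R_i'\|^2+\min_{i\in J}\|R_i''\|^2.
$$

The sum has expectation at most $k^2s^2$, and each $\|R_i''\|^2$ has mean $ns^2$. For $i\ne l$,

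$$
\mathbb E\min\{\|R_i''\|^2,\|R_l''\|^2\}=ns^2-\tfrac12\,\mathbb E\big|\langle R_i''+R_l'',\,R_i''-R_l''\rangle\big|.
$$

Since $R_i=(1-\rho)X-\rho\sigma N_i$, the two vectors in the inner product are independent centered isotropic Gaussians. Each has variance at least $2\rho^2\sigma^2\ge\sigma^2/2$ per coordinate. The expected absolute inner product is thus at least an absolute constant times $\sigma^2\sqrt n$. For an absolute $c'>0$, this case contributes at most

$$
(k^2+n)s^2-c'\sigma^2\sqrt n.
$$

**Case 2: $J$ is empty.** This has probability at most $Q_+$. Almost surely on this event, agent 1 outputs $-\rho Z_1$ and has error $(1+\rho)X+\rho\sigma N_1$. The squares of the two coefficients sum to $1+3\rho\le4$.

The doubly primed part of this error contributes at most $4nQ_+$. The primed part has squared norm at most $4\|\Xi\|^2$, so it contributes at most $4k^2Q_+$. The total is at most $8dQ_+$.

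Adding the two cases and using (17),

$$
D_\star(k)-D_1(2)\le8dQ_++(k^2+2)\sigma^2-c'\sigma^2\sqrt{d-k+1}.
$$

Since $k^2\le d^{2/5}$, the upper bound in (6) holds with $c=c'/2$ once $d$ exceeds an absolute constant. ∎
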